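# Dynamic matrix recovery with a fixed set of sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for recovering a drifting low-rank matrix rely on measurements that are redrawn as time passes. We ask how many measurements are needed when the same $m$ sensors are used throughout. Repeating a measurement of a static matrix only averages the noise, but drift can take the place of new sensors. Let $X^t=U(V^t)^T$ be $n_1\times n_2$ of rank $r$, where $V^t$ is a random walk. The threshold for exact recovery from $d$ readings of Gaussian sensors is $m=n_2r+r(n_1-r)/\min\{d,n_2r\}$, and a convex program attains it up to an absolute constant. We also locate two lower thresholds, for tracking with bounded error and for learning the column space. When both factors drift, the relative error can be driven to zero if and only if $m\ge\max\{2,n_1/n_2,n_2/n_1\}$. Thus two sensors suffice for a square matrix of any size and rank. In matrix completion with both factors drifting, a fixed set of entries suffices if and only if its bipartite graph is connected.

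## 1 Introduction

Consider a rank-$r$ matrix $X\in\mathbb R^{n_1\times n_2}$ measured by $m$ sensors,
$$y=\mathcal A(X),\qquad y_i=\langle A_i,X\rangle .$$
The matrix has $r(n_1+n_2-r)$ degrees of freedom, and one more Gaussian measurement than this determines it [10]. Xu and Davenport [18] studied a matrix that moves while it is measured. Their locally weighted matrix smoothing (LOWEMS) estimator pools several time steps, so that fewer measurements are needed at each. Their analysis uses operators that are independent across time. Chen, Yang and Yao [5] allow dependent operators, provided they mix sufficiently fast.

Neither analysis covers sensors that are installed once, or a panel that always rates the same items. For such a fixed operator, pooling reduces to a single static problem. As far as we know, no count below the static one has been established in this setting.

A small example shows why one can do better. Let $X_{ab}=\langle u_a,v_b\rangle$ be a $2\times2$ matrix whose four vectors follow independent standard random walks, and suppose that $X_{21}$ is never observed. The increments of $X_{11}$ and $X_{12}$ have conditional covariance $\langle v_1,v_2\rangle$, so this quantity can be followed. Its increments and those of $X_{22}$ have conditional covariance $\langle u_2,v_1\rangle=X_{21}$. The fluctuations of three entries therefore reveal the fourth, whatever the rank.

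We determine the number of fixed sensors needed in the model of [18], where one factor drifts, and in the model they mention but set aside, where both do. Section 3 gives the thresholds and Section 4 gives algorithms. These include a convex program that succeeds at the optimal order, without logarithmic factors, even where the restricted isometry property (RIP) fails.

Several ingredients come from earlier work. Using the span of many outputs of one operator is the idea behind MUSIC for jointly sparse vectors [9, 11]. It also appears in rank support learning [12], a finite-field analogue of the one-factor problem. Subspace identification from fixed coordinate projections is studied in [15]. Square-root savings from second moments are known in covariance sketching [7] and quantum dimension reduction [13], and dimension counts for second moments appear in [3]. The recovery of hidden variables through quadratic covariation is classical [6, 14, 19], and its iterated estimation is familiar from work on volatility of volatility [17]. Our contributions are the sensor thresholds, their converses and the convex guarantee.

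We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. We set $n=n_1+n_2$ and assume $n\ge3$. Limits are taken as $d\to\infty$ with everything else fixed.

## 2 Problem formulation

For $t=1,\dots,d$ we observe
$$y^t=\mathcal A(X^t)+z^t,\qquad X^t=U^t(V^t)^T,\qquad V^t=V^{t-1}+\epsilon^t,\qquad V^0=0 .$$
The entries of $\epsilon^t$ are independent $\mathcal N(0,1)$ variables. Those of $z^t$ are independent $\mathcal N(0,\sigma_1^2)$ variables, with $\sigma_1\ge0$ known. The goal is to estimate $X^d$.

In the **one-factor model**, $U^t=U$ is an unknown, uniformly distributed $n_1\times r$ matrix with orthonormal columns. Here we assume $n_1\ge2r$ and $n_2\ge\max\{r,2\}$, and put
$$P=UU^T,\qquad N=n_2r,\qquad D=r(n_1-r),\qquad \ell=\min\{d,N\}.$$
Thus $N$ parameters move and $D$ stay fixed. The norm of $X^d$ is of order $\sqrt d$.

In the **two-factor model**, $U^t$ is an independent random walk of the same kind as $V^t$, and $r\ge1$ is arbitrary. The norm of $X^d$ is of order $d$. By rescaling, this covers any known positive drift variances, however small that of $U^t$.

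For nonnegative weights summing to one, the LOWEMS objective is
$$\sum_t w_t\|\mathcal A(X)-y^t\|_2^2=\|\mathcal A(X)-\bar y\|_2^2+\text{const},\qquad \bar y=\sum_tw_ty^t .$$
It therefore cannot determine a matrix when $m<N+D$. In the noiseless one-factor model we instead keep the time steps separate and seek $W^1,\dots,W^d$ with
$$\mathcal A(W^t)=y^t\ \text{ for all }t,\qquad \operatorname{rank}[W^1,\dots,W^d]\le r. \tag{1}$$

## 3 Recovery thresholds

We begin with a criterion for the two-factor model that holds for every operator. Put
$$M(B)=\begin{pmatrix}0&B\\B^T&0\end{pmatrix},\qquad M\circ M'=MM'+M'M .$$
Let $\mathcal J_0$ be the span of the $M(A_i)$. Let $\mathcal J_{j+1}$ be spanned by $\mathcal J_j$ and all $M\circ M'$ with $M,M'\in\mathcal J_j$. The union $\mathcal J$ is the Jordan algebra generated by the sensors.

**Proposition 3.1.** *In the two-factor model, suppose that $\mathcal J_j$ contains $M(B)$ for every $B\in\mathbb R^{n_1\times n_2}$. Then the estimator (4) below satisfies*
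$$\mathbb E\|\hat X^d-X^d\|_F^2\le C\,d^{-3^{1-j}/2}\;\mathbb E\|X^d\|_F^2, \tag{2}$$
*with $C$ independent of $d$. If $\mathcal J$ omits some $M(B)$, no estimator has error $o_P(d)$, even without noise.*

We have not optimized the exponent in (2).

### 3.1 Matrix sensing setting

Here the $A_i$ have independent $\mathcal N(0,1/m)$ entries and are drawn once. The next three theorems hold for almost every draw.

**Theorem 3.2.** *Consider the one-factor model with $\sigma_1=0$. If $\ell(m-N)>D$, then almost surely the true sequence is the only solution of (1). When $d\ge N$, equality also suffices. If $\ell(m-N)<D$, every estimator differs from $X^d$ with probability one.*

The case $d=1$ is the static count. The cost $D$ of the column space is shared among the time steps until $d=N$. After that, more readings do not lower the threshold.

They do help with approximate recovery. Define
$$\psi(x)=\begin{cases}xm-x(x-1)/2,&0\le x\le m,\\ m(m+1)/2,&x\ge m.\end{cases}$$
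For integer $x$, this is the dimension of the set of positive semidefinite $m\times m$ matrices of rank at most $x$.

**Theorem 3.3.** *In the one-factor model:*

*(a) $P$ can be estimated with error $O_P(d^{-1/2})$ if $\psi(N)>D$. It cannot be estimated consistently if $\psi(N)<D$.*

*(b) $X^d$ can be estimated with error $O_P(1)$ if $m\ge N$ and $\psi(N)>D$. If $m<N$ or $\psi(N)<D$, no estimator has error $o_P(\sqrt d)$.*

*(c) For $\sigma_1=0$, $X^d$ can be estimated with error $o_P(1)$ if and only if $N(m-N)\ge D$.*

So noiseless recovery has three phases. With enough sensors the error is exactly zero, and with too few it is as large as the signal. In the range
$$m\ge N,\qquad \frac{N-1}2+\frac{n_1-r}{n_2}<m<N+\frac{n_1-r}{n_2},$$
it stays bounded but does not vanish. Part (a) also shows that about $\sqrt{2r(n_1-r)}$ sensors determine the column space of a square matrix.

When the second factor drifts as well, the rank drops out of the answer.

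**Theorem 3.4.** *In the two-factor model, $X^d$ can be estimated with error $o_P(d)$ if and only if*
$$m\ge\max\{2,\;n_1/n_2,\;n_2/n_1\}.$$
*In that case (2) holds for some finite $j$.*

For square matrices the proof gives an explicit pair of sensors, namely $\sum_b bX_{bb}$ and $\sum_bX_{b,b+1}$.

### 3.2 Matrix completion setting

Now let $\mathcal A$ read a fixed set $\Omega$ of entries. We view $\Omega$ as a bipartite graph on the rows and columns.

**Theorem 3.5.** *In the two-factor model, $X^d$ can be estimated with error $o_P(d)$ if and only if $\Omega$ is connected. If its diameter is at most $2^j$, then (2) holds with $C$ depending only on $r$, $j$ and $\sigma_1$.*

Any spanning tree suffices, so $n_1+n_2-1$ entries are enough at every rank. One row and one column give relative mean squared error $O(d^{-1/6})$, uniformly in the size of the matrix.

## 4 Algorithms

**A convex program.** Put $y^0=0$ and $X^0=0$, and relax (1) on the increments:
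$$\min\ \|[W^1,\dots,W^\ell]\|_*\quad\text{subject to}\quad \mathcal A(W^t)=y^t-y^{t-1},\quad t\le\ell. \tag{3}$$
Let $\mathcal U_P$ be the $N$-dimensional space of matrices with columns in the range of $P$. Let $L_Py$ be the least squares fit to $y$ in $\mathcal U_P$. We read $P$ off the solution of (3) and return $L_Py^d$.

**Theorem 4.1.** *There are absolute constants $C_0,C_1,c>0$ with the following property. In the noiseless one-factor model with Gaussian sensors, suppose that*
$$m\ge C_0\left(n_2r+\frac{n_1r}{\min\{d,n_2r\}}\right).$$
*Then, with probability at least $1-C_1e^{-cn_2}$, the unique solution of (3) is $W^t=X^t-X^{t-1}$, and the procedure returns $X^d$.*

By Theorem 3.2, this order is optimal for every $d$. The theorem allows $m<n_1$. In that case the constraint operator annihilates some rank-one matrices, so it has no RIP.

**A spectral method.** Write $\mathcal A(X)=\sum_{c=1}^{n_2}\mathsf A_cX_{:c}$ with $\mathsf A_c\in\mathbb R^{m\times n_1}$. Let $\hat\Pi$ project onto the top $N$ eigenvectors of $\sum_ty^t(y^t)^T$. Let $\hat P$ project onto the bottom $r$ eigenvectors of $\sum_c\mathsf A_c^T(I-\hat\Pi)\mathsf A_c$.

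**Proposition 4.2.** *In the one-factor model with Gaussian sensors, let $N(m-N)\ge D$. If $\sigma_1=0$ and $d\ge N$, then $\hat P=P$ almost surely. For every $\sigma_1$ and any deterministic LOWEMS weights,*
$$\|\hat P-P\|_F=O_P(1/d),\qquad \|L_{\hat P}\bar y-L_P\bar y\|_F=O_P(d^{-1/2}).$$

The method thus matches a LOWEMS estimator that is told $U$. The rate $1/d$ is the superconsistency familiar from cointegration [16].

**Iterated covariation.** For the two-factor model, set $\hat f_{M(A_i)}(t/d)=y_i^t/d$. Put
$$\varepsilon_j=d^{-3^{1-j}/4},\qquad h=\lceil d\varepsilon_j^{4/3}\rceil/d,\qquad K=\lceil h^{-1/2}\rceil .$$
Given estimates for $M,M'\in\mathcal J_j$, define
$$\hat f_{M\circ M'}(s)=\frac1{Kh}\sum_{a=0}^{K-1}(\Delta_a\hat f_M)(\Delta_a\hat f_{M'}),\qquad \Delta_af=f(s-ah)-f(s-(a+1)h). \tag{4}$$
We use such products to extend a basis of $\mathcal J_j$ to one of $\mathcal J_{j+1}$, and extend $\hat f$ linearly. The output is defined by $\langle B,\hat X^d\rangle=d\,\hat f_{M(B)}(1)$. If $d$ is too small for the windows to fit, we return zero.

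## 5 Numerical examples

The table evaluates the sufficient sensor counts of Section 3 for $r=10$. These are values of the formulas, not simulation results.

| Drift | Goal | $1000\times1000$ | $100000\times100$ |
|---|---|---|---|
| none | exact recovery | 19,901 | 1,000,901 |
| one factor | exact recovery, $d=100$ | 10,100 | 11,000 |
| one factor | exact recovery, $d\ge N$ | 10,001 | 2,000 |
| one factor | bounded error | 10,000 | 1,500 |
| one factor | column space | 141 | 1,500 |
| both factors | vanishing relative error | 2 | 1,000 |

## 6 Conclusion

Drift lets a fixed set of sensors recover a matrix that it could not recover at rest. We determined the number of sensors required, apart from the equality cases left open in Theorems 3.2 and 3.3, each of which concerns at most one value of $m$. The guarantee for (3) is noiseless, and its sharp stability under noise remains open. We also do not know how the time needed by two sensors grows with the size of the matrix.

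## A Proof of Proposition 3.1

Stack $U^t$ above $V^t$ to form $Z^t\in\mathbb R^{n\times r}$. For symmetric $M$, put $\phi_M(Z)=\frac12\operatorname{tr}(Z^TMZ)$. Then
$$\phi_{M(B)}(Z^t)=\langle B,X^t\rangle,\qquad \langle MZ,M'Z\rangle=\phi_{M\circ M'}(Z).$$

**Upper bound.** Write $Z^t/\sqrt d=W(t/d)$ for a standard Brownian motion $W$, and let $f_M=\phi_M(W)$. With $\xi=W(s+h)-W(s)$,
$$f_M(s+h)-f_M(s)=\langle MW(s),\xi\rangle+\phi_M(\xi).$$
This increment is $O(\sqrt h)$ in every $L^p$. Given the past at time $s$, its product with the increment of $f_{M'}$ has mean $hf_{M\circ M'}(s)+O(h^2)$.

We claim that $\hat f_M(s)-f_M(s)=O(\varepsilon_j)$ in every $L^p$ for $M\in\mathcal J_j$, uniformly over grid points $s\in[1-2^{-j-1},1]$. For $j=0$ the error is the measurement noise divided by $d$.

For the induction step, $Kh\to0$, so the window in (4) lies in the previous interval for large $d$. There are three errors:

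- Replacing $\hat f$ by $f$ in (4) costs $O((\varepsilon_j\sqrt h+\varepsilon_j^2)/h)$, by Hölder's inequality.
- Replacing each product by its conditional mean costs $O(K^{-1/2})$, by Burkholder's inequality.
- The resulting average differs from $f_{M\circ M'}(s)$ by $O(\sqrt{Kh}+h)$.

Each is $O(\varepsilon_j^{1/3})=O(\varepsilon_{j+1})$, which proves the claim. Since $\mathbb E(X^d_{ab})^2=rd^2$, the bound (2) follows.

**Converse.** Conjugation by $\operatorname{diag}(I_{n_1},-I_{n_2})$ preserves $\mathcal J$. Hence $\mathcal J$ contains the block off-diagonal part of each of its elements. If it omits some $M(B)$, we can therefore choose $B\ne0$ with $M(B)$ orthogonal to $\mathcal J'=\mathcal J+\mathbb RI$. The space $\mathcal J'$ contains every polynomial in any one of its elements, so it is closed under inversion.

Take small $K_1,\dots,K_d\in\mathcal J_0$ and tilt the law of the walk by $\exp(-\sum_t\phi_{K_t}(Z^t))$. Under the tilted law, the columns of $Z^d$ are centered Gaussian vectors with covariance $\Sigma_d$, where
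$$\Sigma_0=0,\qquad \Sigma_t=\big((\Sigma_{t-1}+I)^{-1}+K_t\big)^{-1}.$$
Thus $\Sigma_d\in\mathcal J'$, and the tilted mean of $\langle B,X^d\rangle$ is $\frac r2\operatorname{tr}(M(B)\Sigma_d)=0$.

The exponents range over all small linear combinations of the noiseless data. By uniqueness of Laplace transforms, $f=\langle B,X^d\rangle/d$ has conditional mean zero given those data. The same then holds given the noisy data. So every estimator $\hat f$ satisfies $\mathbb E[f\arctan\hat f]=0$. But the law of $f$ does not depend on $d$, and $\mathbb E[f\arctan f]>0$. Hence $\hat f-f$ cannot tend to zero in probability. ∎

## B Proof of Theorem 3.2

Put $k=n_2$, $p=n_1-r$ and $q=m-N$. We use two standard facts about semialgebraic sets and maps.

**(F1)** If each set in a semialgebraic family has codimension greater than the dimension of the index set, then the union is Lebesgue null.

**(F2)** Let $\theta$ have a density on a manifold, and let $F$ map that manifold into a set of smaller dimension. Then $\mathbb P(g(F(\theta))=\theta)=0$ for every measurable $g$. Indeed, off a null set $F$ has locally constant, deficient rank. By Fubini's theorem, any measurable set on which it is injective is null.

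Let $\mathcal S=\mathcal A(\mathcal U_P)$, with projector $\Pi$. If $m\ge N$, then almost surely $\mathcal A$ is injective on $\mathcal U_P$.

**Lemma B.1.** *If $kq\ge p$, then almost surely the only vectors $u$ with $\mathsf A_cu\in\mathcal S$ for all $c$ are those in the range of $P$.*

*Proof.* Condition on the restriction of $\mathcal A$ to $\mathcal U_P$. On $\ker P$, the map $u\mapsto((I-\Pi)\mathsf A_cu)_c$ is then a $kq\times p$ matrix with independent Gaussian entries. It is almost surely injective. ∎

**Uniqueness.** Fix $P$. The hypothesis gives $kq\ge\ell q/r\ge p$. Let $\mathcal X$ be the span of $X^1,\dots,X^\ell$, which almost surely has dimension $\ell$. A second solution of (1) gives a rank-$r$ projector $P'\ne P$ such that
$$\mathcal A\text{ has rank at most }N\text{ on }\mathcal X+\mathcal U_{P'}. \tag{5}$$

Let the ranges of $P$ and $P'$ meet in dimension $s=r-\rho$, where $\rho\ge1$. Their intersection has $\rho s$ parameters, and $P'$ has $\rho p$ more. Let $e$ be the dimension of the image of $\mathcal X$ in $\mathcal U_P/(\mathcal U_P\cap\mathcal U_{P'})\cong\mathbb R^{\rho k}$, and set
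$$a=\ell-e,\qquad b=\rho k-e .$$

The number $e$ is the rank of a $\rho k\times\ell$ matrix that is a surjective linear image of $(V^1,\dots,V^\ell)$. Prescribing $e$ is therefore a condition of codimension $ab$. It depends on $P'$ only through the intersection, so by (F1) we may assume $w:=\rho s-ab\ge0$.

Given $P'$ and $\mathcal X$, condition (5) says that an $m\times(N+e)$ matrix has rank at most $N$. This has codimension $eq$ in $\mathcal A$. By (F1), a given pair $(\rho,e)$ is almost surely excluded once
$$eq>\rho p+w. \tag{6}$$

*Case I: $b=0$.* Here $\mathcal X+\mathcal U_{P'}$ contains $\mathcal U_P$. So (5) gives $\mathcal A(\mathcal U_{P'})\subset\mathcal S$, contradicting Lemma B.1. When $\ell=N$ this is the only case, so from now on we may assume $\ell q>rp$.

*Case II: $a=0$.* Since $\rho\le r\le n_1/2$,
$$eq=\ell q>r(n_1-r)\ge\rho(n_1-\rho)=\rho p+w .$$

*Case III: $a,b\ge1$.* Substituting $e=\rho k-b$ and $\ell=e+a$ gives the identity
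$$r(er-\rho\ell)-\ell w=(k-r)\rho(rs-w)+r\rho a(b-1)+bw+\big[rs(\rho s-b)-aw\big].$$
All four terms are nonnegative, because $k\ge r$, $a\le\rho s\le rs$ and $0\le w\le\rho s-b$. Thus $er/\ell\ge\rho+w/r$, and in particular $e>0$. Since $p\ge r$,
$$eq>erp/\ell\ge\rho p+w .$$
This is (6), and uniqueness follows.

**Converse.** Suppose first that $m<N$. Given $U$, the component of $X^d$ in $\mathcal U_P\cap\ker\mathcal A$ is a nonzero $\mathcal N(0,dI)$ vector independent of the data. It cannot be recovered.

If $m\ge N$, then $X^d$ determines $P$, and with the data it determines the whole sequence. The tuple $(P,X^1,\dots,X^d)$ has a density on a manifold of dimension $D+Nd$. The data form an $m\times d$ matrix of rank at most $\ell$. Such matrices form a set of dimension $Nd+\ell(m-N)<Nd+D$, so (F2) applies. ∎

## C Proof of Theorem 3.3

The noiseless increments of $y^t$ are independent centered Gaussian vectors with covariance
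$$\Phi(P)=\sum_c\mathsf A_cP\mathsf A_c^T .$$
So the law of the data depends on $P$ only through $\Phi(P)$.

**Lemma C.1.** *If $\psi(N)>D$, then for almost every $(\mathcal A,P)$ there is a constant $C$ such that $\|P'-P\|_F\le C\|\Phi(P')-\Phi(P)\|_F$ for all rank-$r$ projectors $P'$.*

*Proof.* Fix $P$, and let $P'$ and $\rho$ be as in Appendix B. Then $P-P'=FF^T-F'F'^T$, where $[F,F']$ has $2\rho$ independent columns. Put $G=[\mathsf A_1F,\dots,\mathsf A_kF]$, and define $G'$ likewise. The linear map $\mathcal A\mapsto(G,G')$ is onto.

The equation $\Phi(P)=\Phi(P')$ means that $G'=GO$ for an orthogonal matrix $O$. The orbit of a matrix $G$ of rank $g$ has dimension $gk\rho-g(g+1)/2$. This is largest at $g=\min\{m,k\rho\}$, where it equals $mk\rho-\psi(k\rho)$. So the equation has codimension at least $\psi(k\rho)$ in $\mathcal A$.

We claim that $\psi(k\rho)>\rho(n_1-\rho)$ for all real $\rho\in(0,r]$. If $\min\{m/k,r\}\le\rho\le r$, then
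$$\psi(k\rho)=\psi(N)>D\ge\rho(n_1-\rho).$$
For $\rho\le m/k$, the function $\psi(k\rho)/\rho-(n_1-\rho)$ is affine with slope $1-k^2/2<0$. This extends the inequality to all smaller $\rho$. By (F1), almost surely no $P'\ne P$ has $\Phi(P')=\Phi(P)$.

The differential of $\Phi$ on the Grassmannian has locally constant rank at almost every $P$. If that rank were deficient, $P$ would not be isolated in its fiber. So the differential is injective, which gives the inequality near $P$. Compactness gives it elsewhere. ∎

**Part (a).** For $t\ge2$, the increments $y^t-y^{t-1}$ form a stationary, one-dependent Gaussian sequence with covariance $\Phi(P)+2\sigma_1^2I$. Their sample covariance yields $\hat\Phi=\Phi(P)+O_P(d^{-1/2})$. Choose a projector $\tilde P$ minimizing $\|\Phi(\tilde P)-\hat\Phi\|_F$. Lemma C.1 gives $\tilde P=P+O_P(d^{-1/2})$.

Conversely, a consistent estimator $\tilde P$ may be taken bounded. Then $P$ is the $L^1$ limit of $\mathbb E[\tilde P\mid P]$, so it is a function of $\Phi(P)$. If $\psi(N)<D$, this contradicts (F2).

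**Part (b).** For $m\ge N$, the map $P'\mapsto L_{P'}$ is smooth near $P$. Since $y^d=O_P(\sqrt d)$,
$$L_{\tilde P}y^d-X^d=(L_{\tilde P}-L_P)y^d+L_Pz^d=O_P(1).$$
If $m<N$, the unobserved component found in Appendix B rules out error $o_P(\sqrt d)$. If $\psi(N)<D$, the top $r$ left singular vectors of an estimator with that error would estimate $P$ consistently, contradicting (a).

**Part (c).** Sufficiency is Theorem 3.2. For necessity, (b) lets us assume $m\ge N$. The map $P\mapsto\mathcal S$ takes values in a Grassmannian of dimension $N(m-N)<D$. By the constant rank theorem, there is a compact coordinate box of projectors on which $\mathcal A|_{\mathcal U_P}$ is injective and $\mathcal S$ does not depend on the first coordinate.

Pair $P$ with the projector $P'$ obtained by shifting that coordinate by $c/\sqrt d$. Under both, the increments are nondegenerate Gaussian vectors on the same space $\mathcal S$. Their covariances differ by $O(c/\sqrt d)$. The two laws of the data thus have relative entropy $O(c^2)$, and total variation distance at most $1/4$ for small $c$.

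The correct answers under the two laws are $L_Py^d$ and $L_{P'}y^d$. Under $P$, they differ by at least $\|(I-P')X^d\|_F$. This is the norm of a centered Gaussian matrix with second moment $dk\|P-P'\|_F^2/2$, which is bounded below. For some $\eta>0$ independent of $d$, it exceeds $2\eta$ with probability at least $3/4$.

For any estimator, the probabilities of an error above $\eta$ under $P$ and $P'$ therefore sum to at least $1/2$. Integrating over the box bounds the overall probability of such an error away from zero. ∎

## D Proofs of Theorems 3.4 and 3.5

Index the coordinates of $\mathbb R^n$ by the rows and columns of $X$. For $a\ne b$, let $S_{ab}=e_ae_b^T+e_be_a^T$. For distinct $a,b,c$,
$$S_{ab}\circ S_{bc}=S_{ac},\qquad S_{ab}^2+S_{ac}^2-S_{bc}^2=2e_ae_a^T. \tag{7}$$
So if $\mathcal J$ contains $S_{ab}$ for every edge of a connected graph on all $n$ indices, it contains every symmetric matrix.

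**Proof of Theorem 3.5.** Here $\mathcal J_0$ is spanned by the $S_{ab}$ with $ab\in\Omega$. Bisecting a shortest path and using (7) shows that $S_{ab}\in\mathcal J_j$ whenever $a$ and $b$ are within distance $2^j$. Proposition 3.1 then applies.

We estimate each entry by applying (4) along its own shortest path. The law of the error then depends only on the path length, $r$, $\sigma_1$ and $d$. This gives the stated uniformity.

If $\Omega$ is disconnected, every element of $\mathcal J$ is block diagonal along its components. Some row $a$ and column $b$ lie in different components, and then $S_{ab}\notin\mathcal J$. ∎

**Proof of Theorem 3.4.** By symmetry, assume $n_1\ge n_2$. If $m=1$, the elements of $\mathcal J$ commute, whereas the matrices $M(B)$ do not. If $mn_2<n_1$, some $u\ne0$ has $A_i^Tu=0$ for all $i$, and all of $\mathcal J$ annihilates $(u,0)$. In both cases $\mathcal J$ omits some $M(B)$.

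Now let $m\ge2$ and $mn_2\ge n_1$. It is enough to find one operator for which $\mathcal J$ contains every symmetric matrix. Some finite list of iterated products is then a basis. The determinant of that list is a nonzero polynomial in $\mathcal A$, so it is nonzero almost surely.

Write $b'$ for the index of column $b$. Let $A_1$ have entries $(A_1)_{bb}=b$ for $b\le n_2$, and let $(A_2)_{b,b+1}=1$ for $b<n_2$. Assign the rows $a>n_2$ to distinct pairs $(i,b)$ with $2\le i\le m$ and $b\le n_2$, and set $(A_i)_{ab}=1$. This is possible because $n_1-n_2\le(m-1)n_2$. All other entries are zero.

By a Vandermonde argument, the odd powers of $M(A_1)$ span the matrices $S_{bb'}$. Hence $\mathcal J$ contains the projectors $R_b=S_{bb'}^2$ and their sum $R$. It is also closed under $\{F,G,H\}=FGH+HGF$, since
$$2\{F,G,H\}=(F\circ G)\circ H+(H\circ G)\circ F-(F\circ H)\circ G .$$
Therefore it contains
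$$\{R_b,M(A_2),R_{b+1}\}=S_{b,(b+1)'}$$
and, for the row $a$ assigned to $(i,b)$,
$$R_b\circ M(A_i)-\{R_b,M(A_i),R\}=S_{ab'} .$$
Together with the edges $bb'$, these form a connected graph on all $n$ indices. ∎

## E Proof of Theorem 4.1

We keep the notation $k,p,q$. The singular values of a standard Gaussian $a\times b$ matrix with $a\ge b$ lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ [8]. By Anderson's inequality [1], any seminorm of a centered Gaussian vector with covariance $\preceq\tau^2I$ is stochastically dominated by that seminorm of an $\mathcal N(0,\tau^2I)$ vector. Each event below fails with probability at most $Ce^{-ck}$ when $C_0$ is large.

**Normalization.** Rescale the sensors to have unit variance, and take $U$ to be the first $r$ columns of the identity. The true solution of (3) has top block $E=[(\epsilon^1)^T,\dots,(\epsilon^\ell)^T]$ and bottom block zero. Put
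$$Q=(EE^T)^{-1/2}E=[Q^1,\dots,Q^\ell],$$
and let $\mathbf Q\in\mathbb R^{N\times\ell}$ have columns $\operatorname{vec}Q^t$. Then
$$\|\mathbf Q\|_2^2\le36r/\ell. \tag{8}$$
For $\ell\le36$, this follows from $\|\mathbf Q\|_F^2=r$. Otherwise it follows from $\sigma_{\min}(E)\ge\sqrt{k\ell}/2$ and $\|[\operatorname{vec}\epsilon^1,\dots,\operatorname{vec}\epsilon^\ell]\|_2\le3\sqrt N$.

Split $A_i$ into its top $r$ rows $B_i$ and its bottom $p$ rows $G_i$. Apply an orthogonal transformation of $\mathbb R^m$, depending only on the $B_i$, so that $B_i=0$ for $i>N$. This does not change the feasible set, and the $G_i$ remain independent standard Gaussian matrices. The $N\times N$ matrix $\mathsf B$ with rows $\operatorname{vec}B_i$ has $\sigma_{\min}(\mathsf B)\ge\sqrt m/2$. From now on we condition on $E$ and $\mathsf B$.

For $\mu\in\mathbb R^{q\times\ell}$, with rows indexed by $i>N$, define
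$$\mathcal M(\mu)=\Big[\sum_{i>N}\mu_{it}G_i\Big]_{t\le\ell}\in\mathbb R^{p\times k\ell},\qquad \mathcal T\mu=\mathcal M(\mu)Q^T\in\mathbb R^{p\times r}.$$
The adjoint is given by $(\mathcal T^*H)_{it}=\langle G_i,HQ^t\rangle$.

**Lemma E.1.** *With probability at least $1-e^{-cq}$, we have $\mathcal T\mathcal T^*\succeq(q/4)I$.*

*Proof.* We use the following theorem from [2]. Let $\Xi=\Xi_0+\sum_\alpha g_\alpha\Xi_\alpha$ be a real symmetric matrix of size $\nu$, with independent standard Gaussian coefficients. Let $\Xi_{\rm free}$ be obtained by replacing the $g_\alpha$ with free semicircular elements. Put $\sigma^2=\|\sum\Xi_\alpha^2\|_2$. Let $v$ and $\sigma_*$ be the largest Frobenius and operator norms of $\sum x_\alpha\Xi_\alpha$ over unit vectors $x$. Then, with probability at least $1-e^{-t^2}$, every eigenvalue of $\Xi$ lies within
$$C\big(\sqrt{v\sigma}\,(\log\nu)^{3/4}+\sigma_*t\big) \tag{9}$$
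of the spectrum of $\Xi_{\rm free}$.

We apply this to
$$\Xi=\begin{pmatrix}\sqrt q\,I&\mathcal T\\\mathcal T^*&-\sqrt q\,I\end{pmatrix}.$$
It has no spectrum in $(-\sqrt q,\sqrt q)$. By a Schur complement, its positive spectrum consists of the numbers $\sqrt{q+\lambda}$ with $\lambda$ in the spectrum of $\mathcal T\mathcal T^*$. The same statements hold for the free model.

Write $\mathcal T=\sum g_\alpha T_\alpha$, where the $g_\alpha$ are the entries of the $G_i$ with $i>N$. From $QQ^T=I$ and (8),
$$\sum T_\alpha T_\alpha^*=qI,\qquad \Big\|\sum T_\alpha^*T_\alpha\Big\|_2=p\|\mathbf Q\|_2^2\le q/100 .$$
Realize the semicircular elements as $l_\alpha+l_\alpha^*$, where the $l_\alpha$ are isometries with orthogonal ranges. Then $\sum T_\alpha^*\otimes l_\alpha$ is $\sqrt q$ times an isometry, and $\sum T_\alpha^*\otimes l_\alpha^*$ has norm at most $\sqrt q/10$. So $\mathcal T_{\rm free}\mathcal T_{\rm free}^*\succeq0.81q$.

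It remains to bound (9). We have $\sigma^2=q$. For deterministic $G_i$ with $\sum\|G_i\|_F^2=1$, the Cauchy–Schwarz inequality gives $\|\mathcal T\|_2\le1$ and $\|\mathcal T\|_F^2\le r$. Hence $\sigma_*\le1$ and $v^2\le2r\le2\sqrt q$. Also $\nu=pr+q\ell\le2q^2$. With $t$ a small multiple of $\sqrt q$ and $C_0$ large, (9) is at most $\sqrt q/5$. The lemma follows, since $(\sqrt{1.81}-0.2)^2-1>1/4$. ∎

**The dual certificate.** As in [4], we seek a subgradient of the nuclear norm in the range of the adjoint. Let $\Lambda=\mathsf B^{-T}\mathbf Q$, so that
$$\sum_{i\le N}\Lambda_{it}B_i=Q^t,\qquad \|\Lambda\|_2\le\tau:=12\sqrt{r/(\ell m)} .$$
Define
$$Y_0=\Big[\sum_{i\le N}\Lambda_{it}G_i\Big]_{t\le\ell},\qquad \mu=-\mathcal T^\dagger(Y_0Q^T),\qquad Y=Y_0+\mathcal M(\mu).$$
Then $YQ^T=0$. The matrix with top block $Q$ and bottom block $Y$ is the image of the multipliers $(\Lambda,\mu)$ under the adjoint of the constraint operator.

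The matrix $Y_0$ is Gaussian with covariance $\preceq\tau^2I$. Hence $\|Y_0\|_2\le\tau\beta$, where $\beta=\sqrt p+2\sqrt{k\ell}$.

The term $\mathcal M(\mu)$ needs more care, because $\mu$ depends on $\mathcal M$. However, $Y_0$ is independent of $\mathcal M$. Conditionally on $\mathcal M$, Lemma E.1 shows that $\mu$ is a centered Gaussian matrix with covariance $\preceq(4\tau^2/q)I$. Anderson's inequality lets us replace $\mu$ by $(2\tau/\sqrt q)\Gamma$, where $\Gamma$ is a standard Gaussian $q\times\ell$ matrix independent of $\mathcal M$.

Now condition on $\Gamma$ instead. We have $\|\Gamma\|_2\le3\sqrt q$, so $\mathcal M(\Gamma)$ is Gaussian with covariance $\preceq9qI$. It follows that $\|\mathcal M(\mu)\|_2\le6\tau\beta$. Thus
$$\|Y\|_2\le7\tau\beta=84\left(\sqrt{\frac{pr}{\ell m}}+2\sqrt{\frac Nm}\right)\le\frac12 .$$

**Uniqueness.** Take a perturbation in the kernel of the constraints, with top block $F_1$ and bottom block $F_2$. Then $\langle Q,F_1\rangle=-\langle Y,F_2\rangle$. By the subgradient inequality and $YQ^T=0$, the nuclear norm increases by at least
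$$\langle Q,F_1\rangle+\|F_2(I-Q^TQ)\|_*\ge\tfrac12\|F_2(I-Q^TQ)\|_* .$$
So the true solution is optimal, and any other minimizer has $F_2=HQ$ for some $H$. The constraints with $i>N$ give $\mathcal T^*H=0$, so $H=0$. The remaining constraints give $F_1=0$.

Finally, $E$ has rank $r$, so the solution determines $P$. Since $\mathsf B$ is invertible, $L_Py^d=X^d$. ∎

## F Proof of Proposition 4.2

By Lemma B.1, the kernel of $\sum_c\mathsf A_c^T(I-\Pi)\mathsf A_c$ is the range of $P$. Without noise and with $d\ge N$, the readings span $\mathcal S$. Then $\hat\Pi=\Pi$ and $\hat P=P$.

In general, put $x^t=\mathcal A(X^t)$. The sums $\sum_tx^t(z^t)^T$ and $\sum_tz^t(z^t)^T$ have second moments $O(d^2)$. Therefore
$$d^{-2}\sum_ty^t(y^t)^T=d^{-2}\sum_tx^t(x^t)^T+O_P(1/d).$$
The first term on the right is supported on $\mathcal S$. It converges in law to $\int_0^1W(s)W(s)^T\,ds$ for a nondegenerate Brownian motion $W$ in $\mathcal S$, and this limit is almost surely positive definite on $\mathcal S$.

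The Davis–Kahan theorem gives $\hat\Pi=\Pi+O_P(1/d)$, and a second application gives $\hat P=P+O_P(1/d)$. The last claim follows because $P'\mapsto L_{P'}$ is smooth near $P$ and $\mathbb E\|\bar y\|_2=O(\sqrt d)$. ∎
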